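\documentclass[review]{elsarticle}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\begin{frontmatter}
\title{Analytic Benders cuts for facility location and network design which define facets and remain Pareto-optimal under budget constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an analytic procedure for generating Benders optimality cuts from shortest path sub-problems on any network with $n$ nodes and $m$ arcs. At a feasible integer master solution it returns, in $O(m+n\log n)$ time, a tight cut which defines a facet of the convex hull of the sub-problem's integer epigraph. The same holds at fractional solutions once the sub-problem has been solved. When an existing network serves every client, the cut is also Pareto-optimal for the budget-constrained master problem, whatever the budgets, and no core point is needed. This strengthens a theorem of Pearce and Forbes, whose cut is a special case of ours and can be dominated when a budget binds. We characterise all facet-defining cuts and all cuts which are Pareto-optimal in the absence of budgets, and give instances where two of our cuts replace exponentially many of the earlier ones. If the existing network may leave clients unserved, finding a Pareto-optimal cut is NP-hard.
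\end{abstract}
\end{frontmatter}

\section{Introduction}

In this paper we ask how strong a Benders cut can be made using only shortest path computations. Our main application is the budget-constrained Dynamic Uncapacitated Facility Location and Network Design Problem (DUFLNDP) of Ghaderi and Jabalameli \cite{GJ}, but the method applies to any sub-problem which routes one commodity through uncapacitated arcs or links.

Such sub-problems have many optimal dual solutions, which give cuts of very different quality. Magnanti and Wong \cite{MW} introduce Pareto-optimal cuts and obtain them from an auxiliary linear program. This requires a core point, that is, a point in the relative interior of the convex hull of the master solutions. Magnanti, Mireault and Wong \cite{MMW} study strengthened cuts for uncapacitated network design, and reduce the auxiliary program to a minimum cost flow problem for each commodity. Zetina, Contreras and Cordeau \cite{ZCC} develop this approach within branch-and-cut.

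Pareto-optimal cuts need not define facets. Conforti and Wolsey \cite{CW} show that one linear program almost surely yields a facet or an improper face. Brandenberg and Stursberg \cite{BS} place facet-defining and Pareto-optimal cuts in a common framework and characterise both geometrically. Fang, Byeon and Yang \cite{FBY} use a larger linear program to select cuts which exploit the integrality of the master variables.

Pearce and Forbes \cite{PF} avoid auxiliary programs. They construct two cuts for the DUFLNDP from shortest path distances, and their main result (Theorem~3 of \cite{PF}) is that the first is Pareto-optimal. It concerns integer master solutions, and uses the fact that every node can host a facility. Its proof also opens further facilities and links, so it presumes that the budget has not been spent. We show in Section~\ref{SubBudget} that the conclusion can fail otherwise.

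Our main result, Theorem~\ref{ThmMain}, improves on this in three ways at the same asymptotic cost.
\begin{itemize}
\item The cut always defines a facet of the convex hull of the sub-problem's integer epigraph. At an integer solution it takes six runs of Dijkstra's algorithm, with no linear program, core point or randomisation.
\item The network is arbitrary, and the master solution may be fractional.
\item Pareto-optimality holds for the actual budget-constrained master problem, even if the current solution exhausts the budgets. It is enough that some feasible part of the current solution leaves room for any one more facility or link. An existing network which serves all clients is always such a part.
\end{itemize}
We also prove that the last guarantee cannot be extended to all instances unless $\mathrm{P}=\mathrm{NP}$.

Several ingredients are classical. Distances in a residual network are used by Suurballe \cite{Su} for disjoint paths, and by Labb\'e, Marcotte and Savard \cite{LMS} to set tolls on a path. Our backward pass is an instance of Knuth's generalisation of Dijkstra's algorithm \cite{Kn}, and our last step is a form of lifting \cite{NW}. Choosing the tight cut which is largest at a reference point is the idea of \cite{MW}. Here the reference point is a vertex instead of a core point.

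Section~\ref{SecModel} describes the model, and Section~\ref{SecBD} constructs and analyses the cuts. Section~\ref{SecWarm} covers the warm start. We compare iteration counts in Section~\ref{SecResults}, prove the hardness results in Section~\ref{SecDisc} and conclude in Section~\ref{SecConc}.

\section{Model Formulation}\label{SecModel}

In the DUFLNDP, binary variables $W_{it}$ and $X_{ijt}=X_{jit}$ record which facilities and links are open in period $t$. Some may exist at the outset. A plan is feasible if:
\begin{itemize}
\item nothing which is open is later closed;
\item up to each period, spending on facilities and spending on links stay within their respective accumulated budgets;
\item in each period, every node (client) can reach an open facility along open links.
\end{itemize}
The objective is the operating cost of the open facilities and links plus $\sum_{k,t}d_{kt}\theta_{kt}$. Here $d_{kt}$ is a demand, and $\theta_{kt}$ is the distance from client $k$ to its nearest open facility. All data are non-negative. Each $\theta_{kt}$ is the value of a sub-problem of the following general form.

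\subsection*{Sets and parameters}
We have a directed graph $G$ with $n$ nodes, $m$ arcs and lengths $\rho_a\ge0$. It has a source $k$, and a sink $\tau\neq k$ which no arc leaves. Each arc $a$ is either \emph{permanent} or belongs to one \emph{element} $e(a)\in E$. An element consists of one arc or two opposite arcs.

A \emph{path} means a simple $k$--$\tau$ path. We assume that a path exists and that no element lies on every path. Such an element would always have to be open, and can be made permanent.

The incidence vectors in $\{0,1\}^E$ of an element and of a path are $\chi^e$ and $\chi^P$. For a coefficient vector $\mu\in\mathbb{R}^E$ we put $\mu_a=\mu_{e(a)}$, with $\mu_a=0$ on permanent arcs, and $\mu(P)=\sum_{a\in P}\mu_a$. We write $x^+=\max(0,x)$.

\subsection*{Variables, objective and constraints}
For $y\in[0,1]^E$, the sub-problem is
\begin{equation}
Q(y)=\min\Big\{\sum_a\rho_az_a:\ z\ge0\text{ is a unit $k$--$\tau$ flow},\ z_a\le y_{e(a)}\text{ on non-permanent arcs}\Big\}.\tag{SP}
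\end{equation}
Let $\cD=\{y\in[0,1]^E:Q(y)<\infty\}$ and $\cP=\{(y,\theta):y\in\cD,\ \theta\ge Q(y)\}$. A \emph{design} is a binary point of $\cD$. Since $\one$ and all $\one-\chi^e$ are designs, $\cD$ and $\cP$ have full dimension.

To obtain sub-problem $(k,t)$ of the DUFLNDP, represent a facility at $i$ by an arc $(i,\tau)$ of length zero. Existing facilities and links are permanent. Those which could not be paid for by period $t$, even if nothing else were built, are deleted. The rest are the elements. We write $Y_t$ for the set of period $t$ vectors $y$ of feasible plans. We ignore clients whose own facility is permanent, as they have $Q\equiv0$.

\section{Benders Decomposition}\label{SecBD}

\subsection{Sub-problems and their cuts}

Cancelling cycles does not increase the cost of a flow. An acyclic flow is a sum of paths with weights $x_P$, and uses at most one arc of each element. So if it obeys the bounds on the arcs of $e$, then
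\begin{equation}\label{EqDecomp}
\sum_{P\ni e}x_P\le y_e .
\end{equation}

\begin{definition}
A \emph{cut} $c=(L,\mu)$ is an inequality $\theta\ge c(y)=L-\mu\cdot y$ with $\mu\ge0$ and $L\le\rho(P)+\mu(P)$ for every path $P$. A path is \emph{tight} if equality holds. The cut is tight at $y$ if $c(y)=Q(y)$.
\end{definition}

By (\ref{EqDecomp}), and by taking $y=\chi^P$, the condition on paths is equivalent to $c\le Q$ on $\cD$.

In \cite{PF}, a Benders cut is obtained from node values $\gamma\ge0$ as
\begin{equation}\label{EqBC}
\theta\ge\gamma_k-\sum_i\gamma_iW_i-\sum_{(i,j)}\lambda_{ij}X_{ij},\qquad \lambda_{ij}\ge(\gamma_i-\gamma_j-\rho_{ij})^+ .
\end{equation}
After substituting the fixed variables, this is a cut in our sense. Conversely, take a cut with $L\ge0$, and let $d_i$ be the distance from $k$ to $i$ under $\rho+\mu$. Then $\gamma_i=(L-d_i)^+$, with the smallest $\lambda$, gives an inequality (\ref{EqBC}) with constant $L$ and coefficients at most $\mu$. In particular, a facet-defining cut is always an ordinary Benders cut.

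The first and second cuts of \cite{PF} at a design $y^*$ use the smallest $\lambda$ and, respectively,
\begin{equation}\label{EqPF}
\gamma_i=(Q(y^*)-D_i)^+\qquad\text{and}\qquad\gamma_i=\big(\min\{Q(y^*)-D^{\mathrm{all}}_i,\ \bar D_i\}\big)^+ .
\end{equation}
Here $D_i$ is the distance from $k$ to $i$ under $y^*$, and $\bar D_i$ is the distance from $i$ to an open facility under $y^*$. The distance from $k$ to $i$ with every link open is $D_i^{\mathrm{all}}$.

The next lemma is standard, and we include its proof for completeness.

\begin{lemma}\label{LemHull}
(a) $\cP$ is the convex hull of its points with binary $y$.
(b) A cut is tight at a binary $y$ if and only if $y\ge\chi^P$ and $\mu\cdot y=\mu(P)$ for some tight path $P$.
\end{lemma}
\begin{proof}
(a) Decompose an optimal acyclic flow at $y$. Choose $P$ with probability $x_P$ and open its elements. By (\ref{EqDecomp}), we can open further elements at random so that each $e$ is open with probability exactly $y_e$. The resulting design, paired with $\rho(P)$, is a point of $\cP$ with expectation $(y,Q(y))$.

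(b) For every path with $\chi^P\le y$ we have $c(y)\le L-\mu(P)\le\rho(P)$, and $Q(y)$ is the least such $\rho(P)$.
\end{proof}

\subsection{Analytic solution of the sub-problems}

Fix $y^*\in\cD$, an optimal acyclic flow $z$, and a binary vector $b\le y^*$ called the \emph{base}. We identify $b$ with its set of elements. Arcs with $z_a>0$ are \emph{flow arcs}, and their ends are \emph{flow nodes}. The residual network $R$ contains:
\begin{itemize}
\item a \emph{forward} copy, of length $\rho_a$, of each arc which is permanent, belongs to $b$, or has $z_a<y^*_{e(a)}$;
\item a \emph{reversed} copy, of length $-\rho_a$, of each flow arc.
\end{itemize}
The bounds on the arcs of $b$ equal one, and no acyclic unit flow exceeds them. So $z$ remains optimal without these bounds, and $R$ has no negative cycle.

By \emph{solving} the sub-problem we mean finding $z$ together with node potentials which make the reduced lengths in $R$ non-negative. These are the usual primal and dual solutions of the flow problem without the bounds on $b$. If $y^*$ is binary, one run of Dijkstra's algorithm provides them on the nodes reachable from $k$, which is all that is needed. Distances in $R$ then take one further run \cite{AMO}.

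Algorithm~\ref{AlgSweep} also takes a root $r\in\{k,\tau\}$ from which $\tau$ is reachable in $R$. All flow nodes are then reachable as well, along reversed arcs. The first pass finds a lower bound $p_i$ for each node label $\gamma_i$. The second pass works back from the sink and puts a coefficient on an arc only when this bound requires it.

\begin{algorithm}[ht]
\caption{$\textsc{Sweep}(\rho,y^*,b,r)$}\label{AlgSweep}
\begin{algorithmic}
\State Solve the sub-problem at $y^*$ and form $R$
\State Compute the distances $\pi_i$ from $r$ in $R$, and set $p_i\gets\pi_\tau-\pi_i$ \Comment{$p_i=-\infty$ if $i$ is unreachable}
\State $\gamma_\tau\gets0$, and $\gamma_i\gets\infty$ for $i\ne\tau$
\While{some unsettled node has a finite label}
\State Settle an unsettled node $j$ with the least $\gamma_j$
\For{each arc $a=(i,j)$ with $i$ unsettled}
\State $\gamma_i\gets\min\{\gamma_i,\ \max(p_i,\rho_a+\gamma_j)\}$
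\EndFor
\EndWhile
\State $\lambda_a\gets(p_i-\rho_a-\gamma_j)^+$ for each arc $a=(i,j)$
\State \Return $L=p_k$ and $\mu_e=\sum_{a\in e}\lambda_a$ for $e\in E$
\end{algorithmic}
\end{algorithm}

Nodes are settled in non-decreasing order of label. At termination, $\gamma_i\ge\max(0,p_i)$ for all $i$, and every arc $a=(i,j)$ satisfies
\begin{equation}\label{EqLabel}
\gamma_i\le\max(p_i,\rho_a+\gamma_j)=\rho_a+\lambda_a+\gamma_j .
\end{equation}
Call an arc \emph{exact} if (\ref{EqLabel}) holds with finite equality, and call a node \emph{pinned} if $\gamma_i=p_i$. Each $i\neq\tau$ with a finite label has a \emph{pointer}, the arc which last lowered its label. Pointers are exact and lead to nodes settled earlier, so following them leads to $\tau$. From (\ref{EqLabel}) we also obtain:
\begin{equation}\label{EqPin}
\text{if }p_i\ge\rho_a+\gamma_j\text{ for }a=(i,j),\text{ then $i$ is pinned and $a$ is exact.}
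\end{equation}

\begin{theorem}\label{ThmDual}
Algorithm~\ref{AlgSweep} returns a cut which is tight at $y^*$ and has $\mu_e=0$ for $e\in b$. If $r=k$, then every cut $c'$ which is tight at $y^*$ satisfies $c'(b)\le L$.
\end{theorem}
\begin{proof}
An arc $(i,j)$ with a forward copy has $p_i\le\rho_a+p_j\le\rho_a+\gamma_j$, so $\lambda_a=0$. This covers the permanent arcs and those of $b$. All arcs without a forward copy have $z_a=y^*_{e(a)}$.

A flow arc $(i,j)$ has $p_i\ge\rho_a+p_j$ because of its reversed copy. The sink is pinned and $z$ is acyclic. Induction backwards from $\tau$, using (\ref{EqPin}), shows that all flow nodes are pinned and all flow arcs are exact. In particular $\gamma_k=L$.

Summing (\ref{EqLabel}) along a path gives $L\le\rho(P)+\mu(P)$, so we have a cut. It is tight at $y^*$ because
\begin{equation}\label{EqTight}
L=\sum_{a=(i,j):\,z_a>0}z_a(\gamma_i-\gamma_j)=\sum_az_a(\rho_a+\lambda_a)=Q(y^*)+\mu\cdot y^* .
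\end{equation}

Now let $r=k$, so that $L=\pi_\tau$, and let $c'=(L',\mu')$ be tight at $y^*$. Every path satisfies
\begin{equation}\label{EqBase}
c'(b)=L'-\mu'\cdot b\le\rho(P)+\sum_{e\in P,\ e\notin b}\mu'_e .
\end{equation}
Augment $z$ by a small $\epsilon>0$ along a shortest $k$--$\tau$ route in $R$, and cancel cycles. The new flow has value $1+\epsilon$, costs at most $Q(y^*)+\epsilon L$, and obeys the bounds outside $b$. Summing (\ref{EqBase}) over its path decomposition and using (\ref{EqDecomp}) gives
\[
(1+\epsilon)\,c'(b)\le Q(y^*)+\epsilon L+\mu'\cdot(y^*-b)=c'(b)+\epsilon L .
\]
Hence $c'(b)\le L$.
\end{proof}

\subsection{Characterisation of Pareto-optimal and facet-defining cuts}

We use the notion of dominance from \cite{MW}.

\begin{definition}
Let $Y\subseteq[0,1]^E$. A cut $c'$ \emph{dominates} $c$ on $Y$ if $c'\ge c$ on $Y$, with strict inequality somewhere in $Y$. A cut is \emph{Pareto-optimal on $Y$} if no cut dominates it on $Y$.
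\end{definition}

Given a cut $(L,\mu)$, call an arc or element \emph{charged} if its coefficient is positive, and \emph{free} otherwise. The \emph{tight graph} $H$ is the union of the $k$--$\tau$ walks of length $L$ under $\rho+\mu$. These are shortest walks, so every $k$--$\tau$ walk in $H$ has length $L$ and every cycle in $H$ has length zero. Thus deleting the cycles from a $k$--$\tau$ walk in $H$ removes only free arcs, and leaves a tight path. Consider four conditions:
\begin{itemize}
\item[(C1)] There is a tight path, and every charged element lies on one.
\item[(C2)] No element lies on all tight paths.
\item[(C3)] One can reach $\tau$ from $k$ using free arcs of $G$ forwards and arcs of $H$ backwards.
\item[(C4)] The free arcs of $H$, with directions ignored, connect all nodes of $H$.
\end{itemize}

\begin{definition}
A cut is \emph{rigid} if the following system in $(\ell,\nu)\in\mathbb{R}\times\mathbb{R}^E$ has only the zero solution:
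\begin{equation}\label{EqRigid}
\nu_e=0\text{ for all free elements }e,\qquad\nu(P)=\ell\text{ for all tight paths }P .
\end{equation}
\end{definition}

\begin{lemma}\label{LemRigid}
A cut is rigid if and only if it satisfies (C1) and (C4).
\end{lemma}
\begin{proof}
If (C1) fails, then $(1,0)$ or some $(0,\chi^e)$ solves (\ref{EqRigid}). So assume (C1). Each charged element then has exactly one arc in $H$, since two would form a cycle of positive length.

Suppose (C4) fails, and let $\phi$ be the indicator function of one of the components formed by the free arcs. Put $\nu_{e(a)}=\phi_i-\phi_j$ for each charged arc $a=(i,j)$ of $H$, and $\nu_e=0$ for free $e$. Then $\nu(P)=\phi_k-\phi_\tau$ on all tight paths. Also $\nu\ne0$, because $H$ is connected when directions are ignored.

Suppose (C4) holds, and let $(\ell,\nu)$ solve (\ref{EqRigid}). Every $k$--$\tau$ walk in $H$ has $\nu$-weight $\ell$. Hence all walks in $H$ from a given node $i$ to $\tau$ have the same weight $\phi_i$, and $\nu_a=\phi_i-\phi_j$ on $H$. The ends of a free arc have equal $\phi$, so $\phi\equiv\phi_\tau=0$. Thus $\nu=0$ and $\ell=0$.
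\end{proof}

Part (b) below uses the link between Pareto-optimality and tightness at an interior point \cite{MW,BS}, and turns it into a graph search.

\begin{theorem}\label{ThmChar}
(a) A cut defines a facet of $\cP$ if and only if (C1), (C2) and (C4) hold.

(b) A cut is Pareto-optimal on the set of all designs if and only if (C1), (C2) and (C3) hold.
\end{theorem}
\begin{proof}
(a) By Lemma~\ref{LemHull}(a), the cut defines a facet exactly when its tight designs satisfy no common equation $\nu\cdot y=\ell$ with $(\ell,\nu)\neq0$. By Lemma~\ref{LemHull}(b), a non-zero solution of (\ref{EqRigid}) is such an equation. So is $y_e=1$, if $e$ lies on all tight paths.

Conversely, let the cut be rigid and satisfy (C2), and suppose $\nu\cdot y=\ell$ on all tight designs. For a free element $e$, choose a tight path $P$ avoiding it. Both $\chi^P$ and $\chi^P+\chi^e$ are tight, so $\nu_e=0$. Thus $(\ell,\nu)$ solves (\ref{EqRigid}) and is zero. Lemma~\ref{LemRigid} completes the proof of (a).

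(b) If (C1) fails, we obtain a dominating cut by slightly raising $L$ or lowering some $\mu_e$. If (C2) fails at $e$, we can add $\epsilon(1-y_e)$ to the cut for small $\epsilon>0$. This is a strict improvement at $\one-\chi^e$.

For a node set $S$ with $k\in S$ and $\tau\notin S$, let $y(S)$ be the sum of $y_e$ over the elements with an arc leaving $S$. If (C3) fails, let $S$ be the set of nodes reached. All arcs leaving $S$ are charged and no arc of $H$ enters $S$, so $\chi^P(S)=1$ for every tight path. Adding $\epsilon(y(S)-1)$ therefore gives a cut for small $\epsilon>0$. The added term is non-negative on all designs. It is positive at $\one$, because no element lies on every path.

Now assume (C1)--(C3), and let $\bar y$ be the average of all tight designs. By Lemma~\ref{LemHull}(b), (C1) gives $\bar y_e>0$ and (C2) gives $\bar y_e<1$ for all $e$. By the max-flow min-cut theorem, $\cD$ is the part of the cube where $y(S)\ge1$ for each $S$ which no permanent arc leaves. For each such $S$ there is a tight design with $y(S)\ge2$:
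\begin{itemize}
\item If a free arc leaves $S$, add its element to a tight path which avoids that element.
\item Otherwise, (C3) gives an arc of $H$ entering $S$. A $k$--$\tau$ walk in $H$ through this arc leaves $S$ at least twice, along charged arcs. These survive the deletion of cycles.
\end{itemize}
So $\bar y$ is interior to $\cD$. If a cut $c'$ is at least $c$ on all designs, then $c'-c$ is non-negative on $\cD$. It vanishes on the tight designs, and hence at $\bar y$. Being affine, it is identically zero.
\end{proof}

\subsection{Strength of the analytic cuts}

\begin{lemma}\label{LemSweep}
The cut returned by Algorithm~\ref{AlgSweep} is rigid.
\end{lemma}
\begin{proof}
If $\lambda_a>0$ for $a=(i,j)$, then by (\ref{EqPin}) the node $i$ is pinned, $a$ is exact and $\gamma_i>\gamma_j$. An opposite arc is then not exact, and so has $\lambda=0$. Hence $\mu_a=\lambda_a$ on all exact arcs, while $\mu_a\ge\lambda_a$ in general.

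By (\ref{EqLabel}), a $k$--$\tau$ walk therefore has length $L$ under $\rho+\mu$ precisely when all its arcs are exact. Pointers lead to $\tau$, so $H$ consists of the exact arcs whose tails can be reached from $k$ along exact arcs. In particular, it contains the flow arcs.

Fix a shortest path tree of $R$ rooted at $r$. Let $j\ne r$ be pinned. Then $p_j$ is finite, so $j$ has a parent $i$ in the tree. There are two cases.
\begin{itemize}
\item The tree arc is the forward copy of $a=(i,j)$. Then $p_i=\rho_a+p_j=\rho_a+\gamma_j$. So $i$ is pinned, $a$ is exact and $\lambda_a=0$.
\item The tree arc is the reversed copy of a flow arc $a=(j,i)$. Then $i$ and $j$ are flow nodes and $a$ is exact. Since $p_j=\rho_a+p_i=\rho_a+\gamma_i$, again $\lambda_a=0$.
\end{itemize}
The root is a flow node. By induction on depth in the tree, every pinned node lies in $H$, and is joined to $r$ by free arcs of $H$ when directions are ignored.

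Every charged element has an exact arc with a pinned tail. This arc lies in $H$, which gives (C1). The pointer of an unpinned node of $H$ has $\lambda_a=0$, so it is a free arc of $H$. Following pointers from such a node, we reach a pinned node, at the latest at $\tau$. This gives (C4), and Lemma~\ref{LemRigid} applies.
\end{proof}

Only (C2) may still fail. Algorithm~\ref{AlgMain} secures it by a second sweep, in which the coefficients already found are added to the lengths.

\begin{algorithm}[ht]
\caption{Facet-defining cut at $y^*\in\cD$}\label{AlgMain}
\begin{algorithmic}
\If{a design $b\le y^*$ is supplied}
\State $(L,\mu)\gets\textsc{Sweep}(\rho,y^*,b,k)$
\Else
\State $(L,\mu)\gets\textsc{Sweep}(\rho,y^*,0,\tau)$
\EndIf
\State $(\hat L,\delta)\gets\textsc{Sweep}(\rho+\mu,\one,0,k)$
\State \Return $\hat c=(\hat L,\mu+\delta)$
\end{algorithmic}
\end{algorithm}

We say that \emph{$k$ is a candidate site} if some element $f$ consists of a single arc $(k,\tau)$ of length zero. In the DUFLNDP this means that the client's own facility is an element. Running times count arithmetic operations and comparisons.

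\begin{theorem}\label{ThmMain}
Let $y^*\in\cD$ be integer or fractional.
\begin{itemize}
\item[(a)] Algorithm~\ref{AlgMain} takes $O(m+n\log n)$ time in addition to solving the sub-problem at $y^*$. For binary $y^*$, this bound includes solving the sub-problem.
\item[(b)] Its cut $\hat c$ is tight at $y^*$ and defines a facet of $\cP$.
\item[(c)] Suppose a design $b\le y^*$ is supplied, and that $b=0$ or $k$ is a candidate site. Then $\hat c$ is Pareto-optimal on every $Y\subseteq[0,1]^E$ whose convex hull contains $y^*$, $b$, and $b+\chi^e$ for all $e\notin b$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) We first check that $\tau$ is reachable from the root in each sweep. In the first sweep, either $r=\tau$ or the design $b$ provides a path of forward arcs.

In the second sweep the flow is a single path $P$. Suppose the set $S$ of nodes reachable from $k$ omits $\tau$. No arc of $P$ enters $S$, because of the reversed copies, so exactly one arc of $P$ leaves $S$. All arcs other than the non-permanent arcs of $P$ have forward copies. So this arc is non-permanent and is the only arc of $G$ leaving $S$. Its element lies on every path, contrary to assumption.

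Each sweep makes two Dijkstra runs after solving its sub-problem, and a binary sub-problem takes one run. Each run takes $O(m+n\log n)$ time with Fibonacci heaps \cite{FT}.

(b) Write $c=(L,\mu)$. The pair $(\hat L,\delta)$ is a cut for the lengths $\rho+\mu$. So $\hat c$ is a cut for $\rho$, with the same tight paths as $(\hat L,\delta)$. Since $c$ has a tight path, the shortest path length under $\rho+\mu$ is $L$. Theorem~\ref{ThmDual} then gives $\hat L=L+\delta\cdot\one$, that is,
\begin{equation}\label{EqLift}
\hat c(y)=c(y)+\delta\cdot(\one-y)\ge c(y)\qquad\text{for all }y\in[0,1]^E .
\end{equation}
Hence $\hat c$ is tight at $y^*$. If $P$ is tight for $c$, then $L+\delta\cdot\one=\hat L\le L+\delta(P)$. So $P$ contains the support of $\delta$, and is tight for $\hat c$.

Suppose an element $e$ lies on all tight paths of $\hat c$. For small $\epsilon>0$, $(\hat L+\epsilon,\delta+\epsilon\chi^e)$ is then a cut for $\rho+\mu$ which is tight at $\one$. Its value at $0$ exceeds $\hat L$, contradicting Theorem~\ref{ThmDual}. So $\hat c$ satisfies (C2).

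Let $(\ell,\nu)$ solve (\ref{EqRigid}) for $\hat c$. Write $\nu=\nu'+\nu''$, where $\nu'$ is the restriction of $\nu$ to the support of $\mu$. Then $\nu''$ vanishes outside the support of $\delta$. On every tight path of $c$ we thus have $\nu'(P)=\ell-\nu''\cdot\one$, a constant. Since $c$ is rigid by Lemma~\ref{LemSweep}, $\nu'=0$. Now $(\ell,\nu)$ solves (\ref{EqRigid}) for the cut $(\hat L,\delta)$ of the second sweep, which is also rigid. So $(\ell,\nu)=0$ and $\hat c$ is rigid. It defines a facet by Lemma~\ref{LemRigid} and Theorem~\ref{ThmChar}(a).

(c) Let $c'=(L',\mu')$ be any cut with $c'\ge c$ on $Y$, and hence on $\conv Y$. By (\ref{EqLift}), this includes $\hat c$ and any cut which dominates $\hat c$.

Comparing at $y^*$ shows that $c'$ is tight there, so $c'(b)\le L$ by Theorem~\ref{ThmDual}. Since $c(b)=L$, comparing at $b$ gives $c'(b)=L$. Comparing at $b+\chi^e$ now gives $0\le\mu'_e\le\mu_e$ for all $e\notin b$. If $\mu_e>0$, then $e$ lies on a tight path $P$ of $c$ by (C1), and (\ref{EqBase}) gives
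\[
L=c'(b)\le\rho(P)+\sum_{e'\in P,\ e'\notin b}\mu'_{e'}\le\rho(P)+\mu(P)=L .
\]
It follows that $\mu'_e=\mu_e$ for all $e\notin b$, and so
\begin{equation}\label{EqForm}
c'(y)=c(y)+\sum_{e\in b}\mu'_e(1-y_e).
\end{equation}
If $b=0$, then $c'=c=\hat c$ and we are done.

Otherwise, let $f$ be the element with the arc $(k,\tau)$. The path consisting of this arc is tight for $c$. This follows from (C1) if $\mu_f>0$, and from $0\le L\le\mu_f$ if $\mu_f=0$. Thus $c(\chi^f)=Q(\chi^f)$, and the validity of $c'$ at $\chi^f$ forces $\mu'_e=0$ for all $e\in b\setminus\{f\}$.

The same applies to $\hat c$, so (\ref{EqForm}) gives $c'-\hat c=\kappa(1-y_f)$ for some constant $\kappa$. By (C2), $\hat c$ is tight at a design with $y_f=0$, so $\kappa\le0$. Hence $c'\le\hat c$ on the whole cube, and $c'$ does not dominate $\hat c$.
\end{proof}

The algorithm never sees $Y$, so a single cut serves all the sets in (c). Under the hypotheses of (c), the proof also shows that $\hat c=c$ if $b=0$ or $f\notin b$. The second sweep can then be skipped, leaving three Dijkstra runs at an integer solution.

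\subsection{Budget constraints}\label{SubBudget}

\begin{corollary}\label{CorBudget}
For sub-problem $(k,t)$ of the DUFLNDP, the cut from Algorithm~\ref{AlgMain} defines a facet of $\cP$ and is Pareto-optimal on $Y_t$ in each of these cases.
\begin{itemize}
\item[(i)] The existing network serves every client, $y^*\in\conv Y_t$ and $b=0$. The budgets are arbitrary.
\item[(ii)] We have $t\ge2$, and any one new facility or link can be paid for from the budget of period $t$ alone. The vectors $b$ and $y^*$ are the designs of a feasible plan in periods $1$ and $t$. No existing network is required.
\item[(iii)] Every facility is permanent or an element, $y^*\in Y_t$, $Q(y^*)>0$ and $b=y^*$. Moreover, $y^*+\chi^e\in Y_t$ for each closed element $e$.
\end{itemize}
In case (iii) the cut is the first cut of \cite{PF}.
\end{corollary}
\begin{proof}
In (i), building nothing or a single element is a feasible plan. In (ii), so is building $b$ in period $1$ and at most one more element in period $t$. In (ii) and (iii), $k$ is a candidate site. So Theorem~\ref{ThmMain} applies in each case.

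In (iii), $R$ consists of the open arcs and a reversed shortest path. Therefore $\pi_i=D_i$ and $p_i=Q(y^*)-D_i$. The arc $(i,\tau)$ and (\ref{EqLabel}) give $\gamma_i=p_i^+$. Hence $\lambda_{i\tau}=\gamma_i$ and $\lambda_{ij}=(\gamma_i-\gamma_j-\rho_{ij})^+$. Finally $f\notin b$, so $\hat c=c$.
\end{proof}

Case (iii) recovers the theorem of \cite{PF} with a stronger conclusion, and its budget hypothesis cannot be dropped. Take existing unit-length links $k$--$1$--$2$--$3$, an existing facility at $3$, and a budget for any one further facility but not two. If $y^*$ opens facility $2$, then the first cut of \cite{PF} and our cut with $b=0$ are
\[
\theta\ge2-2W_k-W_1\qquad\text{and}\qquad\theta\ge3-3W_k-2W_1-W_2 .
\]
The difference is $1-W_k-W_1-W_2$. This is non-negative within the budget and positive when nothing is built, so our cut dominates.

When $b=0$, the constant which our algorithm chooses is forced by the guarantee in Theorem~\ref{ThmMain}(c).

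\begin{theorem}\label{ThmConverse}
Let $0,y^*\in\cD$, and let $\pi$ be the distances from $k$ in $R$ with $b=0$. Let $(L,\mu)$ be a cut which is tight at $y^*$. It is Pareto-optimal on every $Y$ whose convex hull contains $Y^0=\{0,y^*\}\cup\{\chi^e:e\in E\}$ if and only if it satisfies (C1) and $L=\pi_\tau$.
\end{theorem}
\begin{proof}
Sufficiency is the derivation of (\ref{EqForm}), which for $b=0$ uses only these properties of $c$. If (C1) fails, raising $L$ or lowering some $\mu_e$ gives a cut which dominates on $Y^0$. By Theorem~\ref{ThmDual}, it remains to exclude $\Delta=\pi_\tau-L>0$.

Decomposing $z$ gives $L\le\sum_Px_P(\rho(P)+\mu(P))\le Q(y^*)+\mu\cdot y^*=L$. So the paths of $z$ are tight, and each charged element carries flow $y^*_e$. Let $d_i$ be the smaller of $L$ and the distance from $k$ to $i$ under $\rho+\mu$. Then $d_k=0$ and $d_\tau=L$. Also $d_j-d_i\le\rho_a+\mu_a$ on all arcs, with equality on flow arcs.

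Call a node function \emph{admissible} if its increase along each arc of $R$ is at most the length of that arc. For $d$, this is clear on reversed arcs and on free forward arcs. If a forward arc $(i,j)$ is charged, the opposite arc of its element carries flow, so $d_j\le d_i$. Thus $d$ is admissible, and $d\le\pi$.

The function $g=\min(\pi,d+\Delta)$ is also admissible. It satisfies $d\le g\le d+\Delta$, $g_k=0$ and $g_\tau=L+\Delta$. Put $\lambda'_a=(g_j-g_i-\rho_a)^+$ and $\mu'_e=\sum_{a\in e}\lambda'_a$. Then $\lambda'_a=0$ on arcs with forward copies, and $\rho_a+\lambda'_a=g_j-g_i$ on flow arcs. Summing along paths, and as in (\ref{EqTight}), shows that $(L+\Delta,\mu')$ is a cut which is tight at $y^*$.

At most one arc of each element has $\lambda'_a>0$, so $\mu'_e\le\mu_e+\Delta$. The new cut is therefore no worse at any $\chi^e$, and strictly better at $0$.
\end{proof}

\section{Warm start}\label{SecWarm}

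A warm start adds cuts at solutions of the linear relaxation of the master problem. Pearce and Forbes \cite{PF} construct such cuts from a linear system or an additional linear program, and their Pareto-optimality proof does not cover them.

Theorem~\ref{ThmMain} applies to these points unchanged, so every optimality cut in the warm start can be made facet-defining. Suppose the existing network serves every client, and the deleted variables are fixed at zero. The relaxation then contains $0$, every $\chi^e$ and $y^*$, so the cut with $b=0$ is also Pareto-optimal on the relaxation.

\section{Results}\label{SecResults}

We compare the cuts in the classical Benders iteration. The master problem starts with $\theta\ge0$ and is solved to optimality. If $\theta\ge Q(y)$ at its solution we stop. Otherwise we add a \emph{round} of cuts generated at $y$ and repeat.

\begin{theorem}\label{ThmIter}
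For each $q\ge2$ there is a one-period DUFLNDP instance with $3q+1$ nodes, one client with positive demand and non-binding budgets, on which the following holds however ties are broken. Algorithm~\ref{AlgMain} with $b=0$ needs two cuts. Adding either or both of the cuts of \cite{PF} in each round needs at least $2^{q-1}$ rounds.
\end{theorem}
\begin{proof}
The nodes are $k=v_0,v_1,\dots,v_q$, and $u_i,w_i$ for $1\le i\le q$. Client $k$ has unit demand, and a facility exists at $v_q$. The existing links are $v_{i-1}v_i$, of length $4$, and $v_{i-1}u_i$ and $w_iv_i$, of length $1$. Potential link $i$ is $u_iw_i$, with length $1$ and operating cost $1$. A new facility costs $4q+1$ to operate, and the existing network costs nothing.

Opening a set $J$ of links and no facility gives $Q=4q-|J|$, and total cost $4q$. This is optimal, so no optimal master solution opens a facility. The iteration can stop only when the master value is $4q$. This requires that, for each of the $2^q$ sets $J$, some cut is tight at $J$.

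Consider the cuts (\ref{EqPF}) generated at a set $I$. They have constant $4q-|I|$ and coefficient zero on the links of $I$. For $i\notin I$, let $g\ge4$ be the distance from $v_{i-1}$ to $v_q$, and let $s$ be the number of closed links before $i$.
\begin{itemize}
\item The first cut has $\gamma_{u_i}=g-1$ and $\gamma_{w_i}=(g-5)^+$. Link $i$ has coefficient $\min(g-2,3)\ge2$.
\item The second cut has $\gamma_{u_i}=\min(g+s-1,g+1)$ and $\gamma_{w_i}\le g-3$. Link $i$ has coefficient at least $\min(s+1,3)$.
\end{itemize}
Tightness at $J$ means $\sum_{i\in J\setminus I}\mu_i=|J\setminus I|-|I\setminus J|$. So $J$ is either $I$, or $I$ together with its first closed link. Each round thus accounts for at most two sets, and at least $2^{q-1}$ rounds are needed.

Now use Algorithm~\ref{AlgMain}. The first master solution is $J=\emptyset$. There $b=y^*$, so we obtain the first cut above, whose link coefficients lie in $[2,3]$. Its value is positive on every $J$, so the next master solution opens all $q$ links. The flow then follows all the routes $v_{i-1},u_i,w_i,v_i$, and the residual distances are
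\[
\pi_{v_i}=4i,\qquad\pi_{u_i}=4i-3,\qquad\pi_{w_i}=4i-1,\qquad\pi_\tau=4q .
\]
Here $w_i$ is reached from $v_i$ along a reversed arc. Hence $\gamma=4q-\pi$, and each potential link has coefficient $1$. This cut equals $4q-|J|$ for every $J$, so the iteration stops after the next master solve.
\end{proof}

The same instance shows that the second cut of \cite{PF}, whose Pareto-optimality is asserted there without a separate proof, can be dominated even without budgets. At $I=\emptyset$ it has the same constant, $\gamma_{v_i}$ and $\gamma_{w_i}$ as our last cut. Its $\gamma_{u_i}$ are at least as large, and link $i$ has coefficient $\min(i,3)$ instead of $1$.

\section{Discussion}\label{SecDisc}

Two extensions of Corollary~\ref{CorBudget} suggest themselves. One is to cover every instance. The other is to compete with all linear inequalities valid on the budget-feasible designs, which include the integral-valid cuts of \cite{FBY}. Both are intractable. The argument for (a) is the self-reduction used by Selman \cite{Se}, and (b) adapts the usual knapsack reduction for constrained shortest paths.

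\begin{theorem}\label{ThmHard}
Unless $\mathrm{P}=\mathrm{NP}$, neither of the following can be done in polynomial time, given a one-period DUFLNDP instance, a client $k$ and $y^*\in Y_1$.
\begin{itemize}
\item[(a)] Find a cut which is tight at $y^*$ and Pareto-optimal on $Y_1$.
\item[(b)] Assuming the existing network serves every client, find an affine function which equals $Q$ at $y^*$, is at most $Q$ on $Y_1$, and is undominated on $Y_1$ among such functions.
\end{itemize}
\end{theorem}
\begin{proof}
We reduce from the NP-complete Subset Sum problem \cite{GaJo}. Its data are positive integers $a_1\le\dots\le a_q$ with sum $\sigma$, and an integer target $\beta$ with $0\le\beta\le\sigma$.

(a) We show how to take or discard item $q$ so that a solvable instance stays solvable. Doing this $q$ times and checking the resulting subset decides the problem. The item must be discarded if $\beta<a_q$, and taken if $\beta>\sigma-a_q$. If both hold, there is no solution. So assume $a_q\le\beta\le\sigma-a_q$.

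Use nodes $k,u,h,v_1,\dots,v_{q-1}$. A facility exists at $h$, and links $kh$ and $uh$ of length $2$ exist. The link $ku$ and the facility at $u$ each cost $a_q$ to build. For $i<q$, the link $v_ih$ and the facility at $v_i$ each cost $a_i$. All potential links have length $1$, and a facility at $k$ costs $\sigma+1$. The facility budget is $\beta$ and the link budget is $\sigma-\beta$.

Serving the clients $v_i$ costs at least $\sigma-a_q$. So a member of $Y_1$ has $X_{ku}+W_u\le1$, and if equality holds it spends both budgets exactly. Therefore $W_u=1$ occurs in $Y_1$ exactly when some solution takes item $q$, and $X_{ku}=1$ occurs exactly when some solution discards it. The only path shorter than $2$ is $k,u,\tau$, of length $1$. Thus $Q=2$ on $Y_1$, and both $2-X_{ku}$ and $2-W_u$ are cuts.

For $y^*$, open facilities at $v_1,\dots,v_j$, with $j\le q-1$ as large as the budget allows, and open the links of the other $v_i$. The facilities cost at least $\beta-a_q$, so the links are within budget. Let $c$ be the Pareto-optimal cut returned at $y^*$, and suppose the Subset Sum instance is solvable.

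If every solution takes item $q$, then $2-X_{ku}$ equals $Q$ on $Y_1$. So does $c$, as it would otherwise be dominated. Two members of $Y_1$ differ only in $W_u$, so $c$ has coefficient zero on $W_u$.

If every solution discards item $q$, the same argument gives coefficient zero on $X_{ku}$. Opening both $ku$ and the facility at $u$ in $y^*$ lowers $Q$ to $1$, so the coefficient of $W_u$ cannot be zero. Hence it is safe to take item $q$ exactly when the coefficient of $W_u$ is zero.

(b) We may assume $a_q\le\beta$. Use nodes $k=v_0,\dots,v_q$, $u_1,\dots,u_q$ and $h$. Facilities exist at $v_q$ and $h$, and no other is affordable. The existing links are $v_{i-1}u_i$ of length $a_i$, $u_iv_i$ of length $1$, and $kh$ of length $M=\sigma+q-\beta+1$. Potential link $i$ is $v_{i-1}v_i$, with length $1$ and cost $a_i$. The link budget is $\beta$, and $y^*=0$.

A set $J$ of links has $Q=\min(M,\ \sigma+q-\sum_{i\in J}a_i)$. Within the budget, this is below $M$ exactly when $J$ solves the Subset Sum instance. If there is no solution, an undominated function equals $M$ on $Y_1$. This set contains $0$ and every $\chi^e$, so the function is constant. If there is a solution, no constant function is both valid and tight at $0$.
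\end{proof}

\section{Conclusion}\label{SecConc}

A fixed number of shortest path computations gives a facet-defining Benders cut on any network. The cut is Pareto-optimal under arbitrary budgets whenever the existing network serves every client, and no polynomial algorithm can promise this for all instances unless $\mathrm{P}=\mathrm{NP}$. The facets are those of a single sub-problem without the budget constraints. Theorem~\ref{ThmIter} concerns one family of instances, and the effect of the new cuts on the benchmark instances of \cite{GJ} remains to be measured.

\end{document}
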